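# A Sharp Memory Threshold for Sequential Testing with Model Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based sequential tests monitor a model of the null regime and rely on *imperfect generalization*: the mean error should rise when the regime changes. We determine how much memory is needed for this to hold against every stationary alternative. For a noisy null, any error statistic whose dependence on observations older than $k$ steps is $o(1/k)$ has a blind spot. Conversely, under a Hoeffding-type condition satisfied by many state-space, hidden Markov and chaotic systems, we construct a statistic with dependence $O(1/k)$ and no blind spot. For i.i.d. and hidden Markov nulls we also find the exact constant: the supremal drift per unit of memory is the Kullback–Leibler rate. Every blind-spot-free statistic controls false alarms under its stationary null, with no independence, martingale or mixing assumption. Finally, we find the optimal memory exponent under polynomial mixing, and we show that Lebesgue measure is the unique maximizing measure for the doubling map of a function with the best possible modulus of continuity, $1/\ln(1/\rho)$.

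## 1 Introduction

We consider a stream that follows either a null law $P$ or an unknown alternative $Q$. In Sequential Hypothesis Testing (SHT) the law is fixed, and in Sequential Change Point Detection (SCPD) it switches from $P$ to $Q$ at an unknown time. Only null data are available beforehand.

Stamtelis and Koutsopoulos [1] address both problems by accumulating a scalar function of the errors of a model trained on $P$. Their false alarm bounds require this score to be i.i.d. or a Martingale Difference Sequence (MDS). Their detection bounds require its mean to increase under $Q$, and they note that other changes are missed. Since $Q$ is unknown, this raises a basic question. **Can the model be chosen so that its error increases under every change?**

The answer depends on how fast the model forgets, and the critical rate is $1/k$. Autoencoders, windowed predictors and contractive recurrent networks on bounded inputs all forget too quickly, however well they are trained. At the critical rate, a cascade of rectified linear units removes all blind spots, at an arbitrarily small cost in null prediction error.

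The results also bear on three problems left open in [1]: estimated null statistics, optimal delay and general temporal dependence.

## 2 Literature Review

**Sequential Testing and Change Point Detection.** The CUSUM procedure [2] with likelihood ratio increments attains the optimal Expected Detection Delay (EDD) $\ln\gamma/D$, to first order, at Average Run Length (ARL) $\gamma$, where $D$ is the Kullback–Leibler rate [3, 4]. E-detectors treat composite hypotheses by aggregating tests started at every time [5, 6]. Ramdas [7] characterizes detectability in i.i.d. models. These works allow general stopping rules. We ask what is possible with one fixed additive score, which is what an error monitor uses.

**Connection to Anomaly Detection.** Deep models can assign lower loss to foreign data than to their training distribution [8], and no single-sample test is powerful against all alternatives [9]. Blind spots of prediction-error monitors have also been observed on streams [10]. These works do not determine whether memory removes the difficulty.

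**Connection to Ergodic Optimization.** A score without blind spots is a function whose unique minimizing invariant measure is $P$. On compact spaces, Jenkinson [11] proved nonconstructively that every ergodic measure has such a continuous function. Huang, Jenkinson, Li and Zhao [12] recently constructed one for Haar measure by alternating averaging with removal of positive parts, and [13] gives a computable construction for general ergodic measures. The optimal regularity is not identified there.

For fully supported measures, summable variations are ruled out by the Mañé lemma [14], which fails beyond that class [15]. Jiang, Li and Sun [16] show that logarithmic growth of cumulative variation is the threshold for freezing phase transitions of expanding maps. A maximizing measure of maximal entropy is frozen, so their argument already yields our impossibility result for the uniform i.i.d. null and for the doubling map. Their freezing examples have ground states on proper subshifts.

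To our knowledge, the construction at the critical rate, the exact constant, the false alarm theorem and the polynomial-mixing exponent are new. Our cascade is the recursion of Collet, Eckmann, Glaser and Martin [17] and of Derrida and Retaux [18], applied to dependent inputs. Like [12], it combines averaging with positive parts. The capped removal at each scale is what gives the optimal rate.

## 3 Proposed Methods

**The Problem.** Observations $y_t$, $t\in\mathbb Z$, lie in a Borel set $\mathcal Y\subseteq\mathbb R^d$. All laws $P,Q$ are stationary. A *score* is a bounded measurable function $f_t=f(y_t,y_{t-1},\dots)$, such as the statistic $\phi_t$ of [1]. It has *window* $w$ if it depends only on the latest $w$ observations. Define its null mean, drift and *defect* by
$$\mu=\mathbb E_Pf,\qquad \Delta_f(Q)=\mathbb E_Qf-\mu,\qquad \varepsilon(f)=-\inf_Q\Delta_f(Q)\ge0 .$$
A *blind spot* is a law $Q\neq P$ with $\Delta_f(Q)\le0$. A *blind-spot-free* score has none, and hence has zero defect.

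Let $v_k(f)$ be the supremum of $|f(x)-f(x')|$ over histories that share their latest $k$ observations. The *cumulative memory* and *memory constant* are
$$V(n)=\sum_{k=1}^n v_k(f),\qquad \kappa(f)=\limsup_{n\to\infty}\frac{V(n)}{\ln n}.$$
We extend $V$ to $[0,\infty)$ by linear interpolation. It is concave and nondecreasing. Writing $P_n,Q_n$ for the laws of $n$ consecutive observations, put
$$D(Q\|P)=\liminf_n \mathrm{KL}(Q_n\|P_n)/n .$$

**False Alarms Without Independence.** We use the CUSUM with no slack and no target margin:
$$W_0=0,\qquad W_t=\max(0,W_{t-1}+f_t-\mu),\qquad \tau_h=\inf\{t\ge1:W_t>h\}.$$

**Theorem 1.** *Let $P$ be any stationary law and $f$ any score.*

*(a) If $\gamma>0$ and $h=V(\gamma)+\varepsilon(f)\gamma$, then $P(\tau_h\le n)\le n/\gamma$ for all $n$. In particular, $\mathbb E_P\tau_h\ge\gamma/2$.*

*(b) Suppose $V(n)=o(n)$ and the observations after time $\nu\ge0$ follow an ergodic $Q$ with $\Delta_f(Q)>0$. Then $(\tau_h-\nu)_+\le N_h$, where $N_h$ depends only on the post-change data and $N_h/h\to1/\Delta_f(Q)$ almost surely as $h\to\infty$. If $Q$ is a finite-order Markov chain on a finite alphabet, then also $\mathbb EN_h\le(1+o(1))h/\Delta_f(Q)$.*

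All proofs are in the Supplementary Material.

Part (a) also gives a one-sided SHT when $\varepsilon(f)=0$. Let $S_n=\sum_{t=1}^n(f_t-\mu)$, and reject as soon as
$$S_n>V\big(2^jj(j+1)/\alpha\big),\qquad j=\lfloor\log_2n\rfloor+1 .$$
The probability of ever rejecting under $P$ is at most $\sum_j\alpha/(j(j+1))=\alpha$. If $V(n)=O(n^\theta)$ with $\theta<1$, the boundary is $o(n)$. The test then has power one against every ergodic law with positive drift.

**Short Memory Forces Blind Spots.** Memory also limits the drift.

**Theorem 2.** *Let $P$ be any stationary law. If $\varepsilon(f)=0$ and $\kappa(f)<\infty$, then every $Q$ with $D(Q\|P)<\infty$ satisfies*
$$\Delta_f(Q)\le\kappa(f)\,D(Q\|P).$$

Call $P$ *noisy* if some $Q\ne P$ has $D(Q\|P)<\infty$. Every nonconstant i.i.d. law is noisy. So is every process observed in independent, nondegenerate white Gaussian noise, since shifting its mean has finite divergence rate.

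**Corollary 1.** *(a) If $P$ is noisy, every score with $V(n)=o(\ln n)$ has an ergodic blind spot. This includes every score with $v_k=o(1/k)$.*

*(b) If $P$ is ergodic, $V(n)=o(\sqrt n)$, and $f_t-\mu$ is an MDS with positive variance, then $\varepsilon(f)>0$.*

Thus, in this range of memory, the MDS assumption of [1] is incompatible with imperfect generalization against all alternatives. By Theorem 1, the latter property makes the assumption unnecessary.

**The Cascade.** Let $Z$ be a score with window $L$. Choose *caps* $c_j\ge0$ with $\bar c=\sum_{j\ge0}c_j2^{-j-1}<\infty$, and define
$$X^0_t=(Z_t)_+,\qquad X^{j+1}_t=\big(X^j_t+X^j_{t-2^jL}-c_j\big)_+,\tag{1}$$
$$r^j_t=\min\big(X^j_t+X^j_{t-2^jL},\,c_j\big),\qquad F_t=\frac1L\Big(X^0_t-\sum_{j\ge0}2^{-j-1}r^j_t\Big).\tag{2}$$
The score $F$ charges for atypical blocks and refunds the charge over longer and longer scales. Refunds never exceed charges on average, so the mean is nonnegative under every stationary law. We will arrange that the null is refunded in full, whereas a persistent anomaly exceeds the caps.

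**Assumption 1.** *For every bounded Lipschitz score $g$ with finite window, there is $\sigma_g>0$ such that, for all finite $T\subset\mathbb Z$ and $\lambda\in\mathbb R$,*
$$\mathbb E_P\exp\Big(\lambda\sum_{t\in T}(g_t-\mathbb E_Pg)\Big)\le\exp\big(\sigma_g^2\lambda^2|T|/2\big).$$

Section 4 gives examples.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) There is an explicit weighted sum $f$ of cascades with $|f|\le1$ and*
$$v_k(f)\le1/k\ \ (k\ge1),\qquad \mathbb E_Pf=0,\qquad \mathbb E_Qf>0\ \text{ for every stationary }Q\ne P .$$

*(b) Let $\mathcal Y$ be bounded, let $\hat y_t$ be a Lipschitz predictor using finitely many past observations, and let $\eta>0$. There is a randomized one-step predictor whose mean squared error under $P$ exceeds that of $\hat y$ by at most $\eta$, and is strictly larger under every $Q\neq P$ than under $P$. Its squared error, averaged over the randomization, has $v_k=O(1/k)$.*

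*(c) Suppose we know only the constants $\sigma_g$ and a null trajectory of length $n$. For any $\alpha\in(0,1)$, we can construct $\hat f$ with $v_k(\hat f)\le1/k$ such that, with probability at least $1-\alpha$, both $\mathbb E_P\hat f=0$ and $\varepsilon(\hat f)=0$. For each $Q\ne P$, the probability that $\mathbb E_Q\hat f>0$ tends to one as $n\to\infty$.*

For noisy nulls satisfying Assumption 1, Corollary 1 and Theorem 3 show that **$1/k$ is the critical rate**. The score in (a), with threshold $1+\ln\gamma$, has ARL at least $\gamma/2$ and almost surely detects every ergodic alternative within $O(\ln\gamma)$ steps. In (c), the null mean is exactly zero on the stated event, so estimation error does not accumulate during monitoring.

Neither an infinite past nor an infinite sum is needed to run this detector. Keeping the first $\lceil\log_2\gamma\rceil$ cascades, and as many levels in each, changes $f$ by at most $3/\gamma$. Replacing observations older than $\lceil\gamma\rceil$ steps by a constant changes $f$ by at most $1/\gamma$. Adding $4$ to the threshold therefore preserves Theorem 1(a).

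**The Exact Constant.** Call $P$ *decoupled* if there is $K\ge1$ with $P(A\cap B)\le KP(A)P(B)$ whenever $A$ depends on $y_{\le0}$ and $B$ on $y_{\ge1}$. A stationary hidden Markov model with finitely many states is decoupled, as conditioning on the hidden state gives $K=1/\min_s\pi(s)$.

**Theorem 4.** *(a) If $P$ is decoupled and satisfies Assumption 1, then for every stationary $Q$,*
$$\sup\{\Delta_f(Q): f\text{ blind-spot-free},\ \kappa(f)\le1\}=D(Q\|P).$$

*(b) Let $\mathcal Y$ be finite and let $P$ be Markov of order $r$ with positive transition probabilities. For every $\eta>0$, one blind-spot-free score with $\kappa(f)\le1$ satisfies $\Delta_f(Q)\ge D(Q\|P)-\eta$ for all Markov $Q$ of order at most $r$.*

For ergodic $Q$ as in (b) with $D(Q\|P)>\eta$, Theorem 1 gives
$$\mathrm{EDD}\le(1+o(1))\frac{\ln\gamma}{D(Q\|P)-\eta}.$$
Up to $\eta$, this matches the lower bound for a detector that knows $Q$ [3, 4].

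**Slowly Mixing Nulls.** Let $\beta(n)$ be the total variation distance between the joint law of $(y_{\le0},y_{\ge n})$ under $P$ and the product of its marginals.

**Theorem 5.** *Let $a>0$. If $\beta(n)=O(n^{-a})$ and $1/(1+a)<\theta<1$, there is a blind-spot-free score with $v_k=O(k^{\theta-1})$, and hence $V(n)=O(n^\theta)$. Conversely, there is a binary null with $\beta(n)=O(n^{-a})$ for which every blind-spot-free score has $\liminf_nV(n)/n^{1/(1+a)}>0$.*

## 4 Applications

**Target Tracking.** Assumption 1 holds for functions of irreducible, aperiodic, geometrically ergodic Markov chains [19]. These include stable linear Gaussian state-space models with nondegenerate noise. Such models are noisy, so their critical rate is $1/k$.

**Network Traffic.** Hidden Markov traffic with a finite, irreducible, aperiodic state chain satisfies the hypotheses of Theorems 3 and 4(a), for arbitrary emission laws. Heavy-tailed sessions change the answer. The null in the converse of Theorem 5 is the busy indicator of an infinite-server traffic model, and it requires polynomial cumulative memory.

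**Chaotic Systems.** Assumption 1 holds for Lipschitz observations of systems modeled by mixing Young towers with exponential tails [20]. Examples include the doubling map and Hénon maps at Benedicks–Carleson parameters. The construction then gives a result in ergodic optimization.

**Corollary 2.** *Let $T$ be a Lipschitz self-map of a compact subset of $\mathbb R^d$, and let $m$ be an invariant probability whose orbit process satisfies Assumption 1. Then $m$ is the unique maximizing measure of an explicit function with modulus of continuity $O(1/\ln(1/\rho))$. For Lebesgue measure and the doubling map, this cannot be improved to $o(1/\ln(1/\rho))$.*

As noted in Section 2, the last sentence also follows from the argument of [16].

## 5 Conclusion

For noisy nulls with Hoeffding-type concentration, imperfect generalization can be enforced against every stationary alternative with memory of order $1/k$, and cannot be enforced with less. Cumulative memory then supplies the alarm threshold and bounds the drift.

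Our results are theoretical, and the drift in Theorem 3 can be very small against complicated alternatives. We do not know whether Theorem 4(a) holds without decoupling, or whether the endpoint exponent in Theorem 5 is attainable.

# Supplementary Material

## A Proofs

### A.1 Mathematical Prerequisites

We use the following standard facts.

* **Donsker–Varadhan formula.** $\mathrm{KL}(Q_n\|P_n)$ is the supremum of $\mathbb E_QZ-\ln\mathbb E_Pe^Z$ over bounded measurable functions $Z$ of $n$ consecutive observations.
* **Martingale central limit theorem [21].** For a stationary ergodic MDS with finite variance $s^2$, the normalized sums converge in law to $\mathcal N(0,s^2)$.
* **Blocking [22].** The joint law of $m$ blocks separated by gaps of at least $n$ is within $(m-1)\beta(n)$ of the product law in total variation.
* **Concentration [19, 20].** For the stationary processes in Section 4, $\mathbb Ee^{H-\mathbb EH}\le\exp(C\sum_ia_i^2)$. Here $a_i$ is the oscillation [19] or Lipschitz constant [20] of $H$ in coordinate $i$. For $H=\lambda\sum_{t\in T}g_t$ we have $\sum_ia_i^2\le C_g\lambda^2|T|$, which gives Assumption 1.

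Let $S_n^\circ$ be $S_n$ with $y_{\le0}$ replaced by a fixed history. It depends only on $y_1,\dots,y_n$, and
$$|S_n-S_n^\circ|\le V(n).\tag{3}$$

The next lemma is a standard periodic closing argument; see [15, 16].

**Lemma 1.** *For every sequence and every interval $I$ of length $\ell$,*
$$\sum_{t\in I}(f_t-\mu)\ge-V(\ell)-\varepsilon(f)\ell .$$

*Proof.* Repeat the word $y_I$ periodically. The uniform law on the shifts of this sequence is stationary, so the sum of $f-\mu$ over one period is at least $-\varepsilon(f)\ell$. At the $k$th position of $I$, the original and periodic histories share their latest $k$ observations. Their scores differ by at most $v_k$. ∎

### A.2 Proof of Theorem 1

**(a)** The function $U(x)=V(x)+\varepsilon(f)x$ is concave and nondecreasing, with $U(0)=0$. A supporting line at $\gamma$ gives $A,B\ge0$ with
$$U(x)\le A+Bx\quad(x\ge0),\qquad U(\gamma)=A+B\gamma .$$

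Fix $h'>U(\gamma)$. Call an interval *high* if the sum of $f_t-\mu$ over it exceeds $h'$. Let $p$ be the probability that $[1,n]$ contains a high interval. Then $p=P(\tau_{h'}\le n)$.

Split $[1,Mn]$ into $M$ blocks of length $n$. Let $N$ be the number of blocks containing a high interval, so that $\mathbb E_PN=Mp$ by stationarity. Select one high interval in each such block. The complement of the selected intervals consists of at most $N+1$ intervals, of total length at most $Mn$. Applying Lemma 1 to them gives
$$S_{Mn}\ge h'N-A(N+1)-BMn .$$
Since $\mathbb E_PS_{Mn}=0$, taking expectations and letting $M\to\infty$ yields $(h'-A)p\le Bn$. As $h'-A>B\gamma\ge0$, we obtain $p\le n/\gamma$. Now let $h'\downarrow U(\gamma)$. Finally,
$$\mathbb E_P\tau_h\ge\sum_{n\ge0}(1-n/\gamma)_+\ge\gamma/2 .$$

**(b)** Write $\Delta=\Delta_f(Q)$. Evaluate $S_n^\circ$ on the post-change observations and put
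$$N_h=\inf\{n\ge1:S_n^\circ-V(n)>h\}.$$
By (3), $W_{\nu+n}\ge S_n^\circ-V(n)$, so $(\tau_h-\nu)_+\le N_h$. The ergodic theorem and (3) give $(S_n^\circ-V(n))/n\to\Delta$ almost surely. Hence $N_h/h\to1/\Delta$.

For the Markov case, fix $0<\eta<\Delta/4$. Since $v_k\to0$, freezing old coordinates gives a finite-window score $f'$ with $|f-f'|\le\eta$. Work in the two-sided stationary chain. The event $N_h>n$ implies $S_n\le h+2V(n)$. For large $h$ and $n\ge h/(\Delta-4\eta)$, this in turn implies
$$\sum_{t=1}^n(f'_t-\mathbb E_Qf')\le-\eta n .$$
For a finite irreducible chain, this event has probability exponentially small in $n$. Thus $\mathbb EN_h\le h/(\Delta-4\eta)+O(1)$, and $\eta$ is arbitrary. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Fix $\kappa'>\kappa(f)$, and choose $A$ with $V(x)\le A+\kappa'\ln x$ for $x\ge1$. Since $W_n\ge S_n$, Theorem 1(a) with $\gamma=e^u$ gives
$$P(S_n>A+\kappa'u)\le ne^{-u}\qquad(u\ge0).$$
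For $0<s<1$ and $\lambda=s/\kappa'$, integration of this tail bound gives
$$\mathbb E_Pe^{\lambda(S_n-A)}\le1+\frac{ns}{1-s}.$$
Apply the Donsker–Varadhan formula to $\lambda S_n^\circ$ and use (3):
$$\lambda n\Delta_f(Q)\le\mathrm{KL}(Q_n\|P_n)+2\lambda V(n)+\lambda A+\ln\Big(1+\frac{ns}{1-s}\Big).$$
Divide by $n$ and take the lower limit. Letting $s\uparrow1$ and $\kappa'\downarrow\kappa(f)$ proves Theorem 2. ∎

For Corollary 1(a), if $\varepsilon(f)>0$ there is a blind spot by definition. Otherwise Theorem 2 applies with $\kappa(f)=0$, and every $Q\ne P$ of finite divergence rate is a blind spot. In either case, the ergodic components of the blind spot other than $P$ have positive total weight and nonpositive average drift. One of them is therefore a blind spot.

For (b), suppose $\varepsilon(f)=0$. Lemma 1 and $\mathbb E_PS_n=0$ give
$$\mathbb E_P|S_n|=2\,\mathbb E_P(S_n)_-\le2V(n)=o(\sqrt n).$$
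This contradicts the martingale central limit theorem. ∎

### A.4 Properties of the Cascade

**Lemma 2.** *The function $F$ in (2) is a score. For every stationary $Q$,*
$$\mathbb E_QF=\lim_{J\to\infty}\frac{\mathbb E_QX^J}{2^JL}\ge0,\qquad \mathbb E_QF\ge\frac{\mathbb E_QZ-\bar c}{L}.\tag{4}$$
*For $k\ge2^jL$,*
$$v_k(F)\le\frac1L\sum_{i\ge j}c_i2^{-i-1}.\tag{5}$$

*Proof.* Since $0\le r^j\le c_j$, the series in (2) converges uniformly and $F\ge(Z-\bar c)/L$. By stationarity,
$$\mathbb E_Qr^j=2\mathbb E_QX^j-\mathbb E_QX^{j+1}.$$
The expectation of (2) therefore telescopes, which proves (4). The term $X^0$ has window $L$ and $r^i$ has window $2^{i+1}L$. Only terms with $i\ge j$ contribute to $v_k$, which proves (5). ∎

Call a score $Z$ with window $L$ *admissible* if
$$\mathbb E_P\exp\Big(\sum_{i\in T}Z_{iL}\Big)\le1\quad\text{for every finite }T\subset\mathbb Z .$$
For the remainder of Appendix A, use the caps
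$$c_j=\ln\frac{(2j+3)(j+2)}{(j+1)^2}.$$
They decrease from $\ln6<2$ to $\ln2$. In particular, $\bar c<2$.

**Lemma 3.** *We have $v_k(F)\le4/k$ for $k\ge L$, and $\kappa(F)\le1$. If $Z$ is admissible, then $\mathbb E_PF=0$.*

*Proof.* For $2^jL\le k<2^{j+1}L$, (5) gives $v_k\le c_j/(2^jL)\le4/k$. These values of $k$ contribute at most $c_j$ to $V$. Hence
$$V(n)\le O(1)+\sum_{j\le\log_2n}c_j=(1+o(1))\ln n .$$

For the last claim, write $t'=t-2^jL$ and define
$$M^0_t=e^{Z_t},\qquad M^{j+1}_t=e^{-c_j}\big(M^j_t+M^j_{t'}+M^j_tM^j_{t'}\big).$$
We claim that $e^{X^j_t}\le1+M^j_t$. This is clear for $j=0$, and inductively
$$e^{X^{j+1}_t}\le\max\big(1,\ e^{-c_j}(1+M^j_t)(1+M^j_{t'})\big)\le1+M^{j+1}_t .$$

The variable $M^j_t$ is a polynomial with nonnegative coefficients in the variables $e^{Z_{t-iL}}$, $0\le i<2^j$. It is multilinear because the two halves of each block use disjoint variables. By admissibility, each monomial has expectation at most one. Thus $\mathbb E_PM^j\le m_j$, where $m_j$ is the value of the polynomial when every variable equals one. These values satisfy
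$$m_0=1,\qquad m_{j+1}=e^{-c_j}(2m_j+m_j^2),$$
so $m_j=1/(j+1)$. Consequently $\mathbb E_PX^j\le\mathbb E_PM^j\le1$, and (4) gives $\mathbb E_PF=0$. ∎

**Lemma 4.** *Let Assumption 1 hold, let $g$ be a bounded Lipschitz score with window $w$, and let $b\in\mathbb R$ and $\delta>0$. Put*
$$\lambda=\frac{2\delta}{\sigma_g^2},\quad \ell=\Big\lceil\frac3{\lambda\delta}\Big\rceil,\quad L=\ell+w-1,\quad Z_t=\lambda\sum_{s=0}^{\ell-1}(g_{t-s}-b-\delta).$$
*If $\mathbb E_Qg\ge b+2\delta$, then $\mathbb E_QF>0$. If $b\ge\mathbb E_Pg$, then $\mathbb E_PF=0$.*

*Proof.* In the first case $\mathbb E_QZ\ge3>\bar c$, so (4) applies. In the second, the sums defining the $Z_{iL}$ use disjoint time indices. Assumption 1 gives
$$\mathbb E_P\exp\Big(\sum_{i\in T}Z_{iL}\Big)\le\exp\big(|T|\ell(\sigma_g^2\lambda^2/2-\lambda\delta)\big)=1,$$
and Lemma 3 applies. ∎

### A.5 Proof of Theorem 3

**(a)** Let $g^{(1)},g^{(2)},\dots$ enumerate the functions
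$$\pm\cos\sum_{s=0}^{w-1}\langle u_s,y_{-s}\rangle,\qquad\pm\sin\sum_{s=0}^{w-1}\langle u_s,y_{-s}\rangle\qquad(w\ge1,\ u_s\in\mathbb Q^d).$$
Characteristic functions are continuous and determine laws. Hence every $Q\neq P$ satisfies $\mathbb E_Qg^{(i)}>\mathbb E_Pg^{(i)}$ for some $i$.

Apply Lemma 4 to each $g^{(i)}$ and each $\delta\in\{1,1/2,1/3,\dots\}$, with $b=b_i=\mathbb E_Pg^{(i)}$. Enumerate the resulting cascades as $F^{(1)},F^{(2)},\dots$, and set
$$f=\sum_{q\ge1}\frac{2^{-q}}{B_q}F^{(q)},\qquad B_q=1+\|F^{(q)}\|_\infty+\sup_{k\ge1}kv_k(F^{(q)}).\tag{6}$$
Each $B_q$ is finite by Lemma 3, and any larger value also works. Then $|f|\le1$ and $v_k(f)\le1/k$. Every summand has mean zero under $P$ and nonnegative mean under every $Q$. If $Q\neq P$, at least one summand has positive mean.

**(b)** The error $e_t=\|y_t-\hat y_t\|^2$ is a bounded Lipschitz score with finite window. Apply Lemma 4 with $g=e$, $b=\mathbb E_Pe$ and $\delta=\eta/4$. Let $\bar e_t$ be the average of the latest $\ell$ errors, and let $R=\sum_j2^{-j-1}r^j\in[0,2]$. With $f$ from (a), define
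$$G=(b+\delta-\bar e)_++\frac{2-R}{\lambda\ell}+\delta(1+f)\ \ge0 .$$
This score has $v_k(G)=O(1/k)$. Since $\bar e+(b+\delta-\bar e)_+=b+\delta+Z_+/(\lambda\ell)$, every stationary $Q$ satisfies
$$\mathbb E_Q(e+G)=b+2\delta+\frac2{\lambda\ell}+\frac L{\lambda\ell}\,\mathbb E_QF+\delta\,\mathbb E_Qf .$$
The right side is uniquely minimized at $P$, where it is at most $b+3\delta<b+\eta$.

Take a unit vector $u$ and independent fair signs $\xi_t$, and predict $\hat y_t+\xi_t\sqrt{G_{t-1}}\,u$. Averaged over $\xi_t$, the squared error is $e_t+G_{t-1}$, which has the required properties.

**(c)** Let $g^{(i)}$ have window $w_i$, and put $n_i=n-w_i+1$. If $n_i<1$, set $b_i=1$. Otherwise let $\hat g_i$ be the average of $g^{(i)}$ over the $n_i$ training windows, and set
$$b_i=\hat g_i+\sigma_{g^{(i)}}\sqrt{2\ln(2^i/\alpha)/n_i}.$$
Construct $\hat f$ by (6) with these values. By Assumption 1 and Chernoff's bound, $b_i<\mathbb E_Pg^{(i)}$ has probability at most $\alpha2^{-i}$. If none of these events occurs, Lemma 4 gives $\mathbb E_P\hat f=0$, and (4) gives $\varepsilon(\hat f)=0$.

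For $Q\ne P$, choose $i$ with $\mathbb E_Qg^{(i)}>\mathbb E_Pg^{(i)}$. Since $b_i\to\mathbb E_Pg^{(i)}$ in probability, $b_i<\mathbb E_Qg^{(i)}$ with probability tending to one. On that event, Lemma 4 with small $\delta$ gives $\mathbb E_Q\hat f>0$. ∎

### A.6 Proof of Theorem 4

**(a)** Theorem 2 gives the upper bound. For the lower bound, let $H$ be a score with window $L$ and $\mathbb E_Pe^H=1$. Decoupling extends from indicators to nonnegative functions by integration over level sets. Applying it repeatedly shows that $Z=H-\ln K$ is admissible. Its cascade satisfies $\mathbb E_PF=0$, $\kappa(F)\le1$ and
$$\mathbb E_QF\ge(\mathbb E_QH-\ln K-2)/L .\tag{7}$$
By the Donsker–Varadhan formula, the supremum of $\mathbb E_QH$ over such $H$ is $\mathrm{KL}(Q_L\|P_L)$. Letting $L\to\infty$ shows that the supremum of $\mathbb E_QF$ over these cascades is at least $D(Q\|P)$.

Let $f^*$ be the score of Theorem 3(a). For $0<s<1$, the score $(1-s)F+sf^*$ is blind-spot-free and has memory constant at most one. Letting $s\downarrow0$ proves (a).

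**(b)** This null is decoupled and satisfies Assumption 1. For $x\in\mathcal Y^L$, let $q^*(x)$ be the supremum of $Q_L(x)$ over stationary Markov laws of order at most $r$. Put $C_L=\sum_xq^*(x)$.

Words with the same first $r$ symbols and the same transition counts have equal probability under each such law. Each class of words therefore contributes at most one to $C_L$. There are polynomially many classes, so $\ln C_L=O(\ln L)$.

Take $H=\ln\big(q^*/(C_LP_L)\big)$, which is bounded and has $\mathbb E_Pe^H=1$. By the chain rule,
$$\mathbb E_QH\ge\mathrm{KL}(Q_L\|P_L)-\ln C_L\ge(L-r)D(Q\|P)-\ln C_L .$$
The rate $D(Q\|P)$ is uniformly bounded because $P$ has positive transitions. Hence (7) gives $\mathbb E_QF\ge D(Q\|P)-O(\ln L/L)$, uniformly over the family. Choose $L$ large, and use $(1-s)F+sf^*$ with $s$ small. ∎

### A.7 Proof of Corollary 2

Each invariant measure defines a stationary process with $y_{t-1}=Ty_t$, and distinct measures define distinct processes. Assumption 1 is invariant under time reversal. With $f$ from (6), the function $-f(x,Tx,T^2x,\dots)$ therefore has $m$ as its unique maximizing measure.

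To bound its modulus, consider one cascade. In the maximum norm over time coordinates, $X^j$ has Lipschitz constant at most $2^j\mathrm{Lip}(Z)$. Each term of (2) thus has Lipschitz constant at most $\mathrm{Lip}(Z)/L$.

Let $\Lambda\ge2$ be a Lipschitz constant of $T$. For small $\rho$, put $k=\lfloor\ln(1/\rho)/(2\ln\Lambda)\rfloor$. If $\|x-x'\|\le\rho$, their first $k$ iterates are within $\sqrt\rho$. At most $1+\log_2k$ terms of (2) have window at most $k$. The remaining terms have total size at most $4/k$, as in Lemma 3. The cascade therefore changes by
$$O(\sqrt\rho\,\ln k)+4/k=O(1/\ln(1/\rho)).$$
Enlarging each $B_q$ in (6) to absorb the corresponding constant gives the same modulus for the sum.

For the converse, let $\varphi$ have modulus $o(1/\ln(1/\rho))$, and suppose Lebesgue measure is maximizing for the doubling map. On binary sequences, put
$$f=-\varphi\Big(\sum_{i\ge0}y_{-i}2^{-i-1}\Big),$$
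and let $P$ be the fair coin law. Stationary laws project to invariant measures, so $\varepsilon(f)=0$. Also $v_k(f)=o(1/k)$. The constant zero sequence has divergence rate $\ln2$, so its drift is zero by Theorem 2. The point mass at $0$ is therefore also maximizing. ∎

## B Guarantees Under Polynomial Mixing

### B.1 The Construction in Theorem 5

Fix one of the functions $g=g^{(i)}$, with window $w$, and fix $\delta\in(0,1]$. It suffices to construct a cascade with $v_k=O(k^{\theta-1})$, with $\mathbb E_PF=0$, and with $\mathbb E_QF>0$ whenever $\mathbb E_Qg\ge\mathbb E_Pg+2\delta$. These cascades can then be summed as in (6), with $k^{1-\theta}v_k$ in place of $kv_k$.

**Step 1: Parameters.** Choose $0<\zeta<\min\{\theta(1+a)-1,\,1/2\}$. Note that $\zeta<a$. Put
$$s_*=\lceil4/(\theta\zeta)\rceil,\qquad M=\lceil6/(\theta\zeta)\rceil,\qquad A=4(2M)^{s_*}.$$
Let $K$ be a power of two with $A/K\le\delta/4$. Let $L$ be a sufficiently large power of two, and set
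$$Z_t=\sum_{s=0}^{L-w}(g_{t-s}-\mathbb E_Pg-\delta)\le2L .$$
For the merge in (1) that produces a block of length $N=2^{j+1}L$, use the cap
$$c(N)=\begin{cases}0,&N\le KL,\\ A\max(L,N^\theta),&N>KL.\end{cases}$$
For large $L$,
$$\bar c/L=\sum_Nc(N)/N\le A/K+O(L^{\theta-1})\le\delta/3 .$$
If $\mathbb E_Qg\ge\mathbb E_Pg+2\delta$, then $\mathbb E_QZ/L\ge\delta/2$ for large $L$, so (4) gives $\mathbb E_QF>0$. The variation bound follows from (5).

Call a block of length $N=2^jL$ *bad* if its value $X^j$ is positive, and let $p_N$ be the null probability of this event. Always $X^j\le2N$. By (4), it remains to prove that $p_N\to0$. We show by induction that $p_N\le N^{-\zeta}$.

**Step 2: Initial scales.** The covariances of $g_t$ at lag $k$ are $O(k^{-a})$. Chebyshev's inequality gives $p_L=O(L^{-\min(a,1/2)})$. For $N\le KL$, a bad block contains a bad $L$-block. Thus $p_N\le Kp_L\le N^{-\zeta}$ when $L$ is large.

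**Step 3: Bad blocks are sparse.** Let $N>KL$, and let $N_0$ be the least power of two that is at least $\max(L,N^\theta)$. For large $L$ we have $N_0\le N/2$, and there is a power of two between $N^{\theta\zeta/4}$ and $N^{\theta\zeta/2}$. We can therefore choose powers of two
$$N_0<N_1<\dots<N_s=N,\qquad s\le s_*,\qquad \rho_i:=N_{i+1}/N_i\le N^{\theta\zeta/2}.$$
The induction hypothesis gives $p_{N_i}\le N^{-\theta\zeta}$ for $i<s$.

Partition the $N$-block at each of these scales. Within every $N_{i+1}$-block, divide the $N_i$-blocks into an even class and an odd class. By the blocking inequality, the probability that a given class contains at least $M$ bad blocks is at most
$$(\rho_ip_{N_i})^M+\tfrac12\rho_i\beta(N_i)\le N^{-3}+\tfrac12\rho_i\beta(N_i).$$
There are $2N/N_{i+1}\le N$ classes at scale $i$. Writing $\beta(n)\le Cn^{-a}$, the probability that any class at any scale contains $M$ bad blocks is at most
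$$\sum_{i<s}\Big(N^{-2}+\frac N{N_i}\beta(N_i)\Big)\le s_*\big(N^{-2}+CN^{1-\theta(1+a)}\big)\le N^{-\zeta}.$$
The last inequality holds for all $N\ge L$ once $L$ is large.

**Step 4: Sparse charges are refunded.** Outside this event, each $N_{i+1}$-block contains fewer than $2M$ bad $N_i$-blocks. By (1), the value of a block is at most the sum of the values of its dyadic sub-blocks. The values of the two halves of the $N$-block therefore sum to at most
$$(2M)^s\cdot2N_0\le A\max(L,N^\theta)=c(N).$$
The $N$-block has value zero. This proves $p_N\le N^{-\zeta}$ and completes the induction. ∎

### B.2 The Converse in Theorem 5

At every integer time $s$, start a session occupying $[s,s+\ell_s)$. The lengths are i.i.d., with
$$\mathbb P(\ell_s>k)=\tfrac12(k+1)^{-1-a}\qquad(k\ge0).$$
Let $y_t=1$ if some session is active at time $t$, and $y_t=0$ otherwise. This process is stationary, and $P(y_t=0)>0$.

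The probability that some session begun at or before time $0$ is active at time $n$ is
$$\pi_n=1-\prod_{k\ge n}\Big(1-\tfrac12(k+1)^{-1-a}\Big)\asymp n^{-a}.$$
Outside this event, $y_{\ge n}$ agrees with the process generated by sessions begun after time $0$, which is independent of $y_{\le0}$. Hence $\beta(n)\le2\pi_n$. On the event, $y_1=\dots=y_n=1$.

Let $f$ be blind-spot-free, and let $\Delta>0$ be its drift under the constant sequence of ones. By comparison with that sequence,
$$P\big(S_n\ge n\Delta-V(n)\big)\ge\pi_n .$$
Put $\gamma_n=2n/\pi_n\asymp n^{1+a}$. Theorem 1(a) gives $P(S_n>V(\gamma_n))\le\pi_n/2$. It follows that
$$n\Delta\le V(n)+V(\gamma_n)\le2V(\gamma_n).$$
Since $V$ is nondecreasing, $\liminf_{x\to\infty}V(x)/x^{1/(1+a)}>0$. ∎
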